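# Deleting Finite Models: A Short Proof of the Taxonomy of Combination Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toledo, Zohar and Barrett determined which Boolean combinations of seven theory combination properties can occur, and over which signatures. The properties are taken with respect to all of finitely many sorts, and the so-called unicorn combinations are set aside. Their proof examines more than thirty theories individually, many of them built from the Busy Beaver function. We give a short, self-contained proof of the same classification, over the same signatures. Apart from a few elementary theories, every example is obtained by deleting finite models from one of five universal theories and possibly adding sorts. One argument determines the properties of all the theories obtained by deletion, and a second one handles the added sorts.

## 1 Introduction

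The problem considered here comes from the variety of methods for combining decision procedures. The Nelson–Oppen method [4] involves stable infiniteness and convexity. Polite combination [7,2] involves smoothness and two forms of finite witnessability. Shiny combination [10,1] involves the finite model property and stable finiteness. Anyone who has to verify these hypotheses would like to know: **which of the seven properties follow from which others?**

Toledo, Zohar and Barrett treated five of the properties in [12] and all seven in [13]. The main result of [13] is a table with 36 lines. For each line it tells whether there is an example over an empty or a non-empty signature, with one sort or with several. Two lines, describing *unicorn theories*, were left open there and later shown to be impossible [6]. The proof of the table takes many results from [12] and rests on 33 separately axiomatized theories, by the count in [13]. The later extension of the table by an eighth property [11] reuses these examples.

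We prove the result of [13] again, including the cases that need three sorts. As there, the sorts are finitely many, the properties refer to all of them, and unicorns are left out. Our examples differ from those in the original table, but they fill the same cells.

The simplification comes from controlling the properties separately.

- Convexity and stable infiniteness are fixed by a universal theory. They survive the deletion of finite models, as long as no quantifier-free formula becomes unsatisfiable.
- The finiteness properties are fixed by a set $H$ of even numbers that governs the deletion. They depend on the function that rounds a number up to an element of $H$: whether it is finite, computably bounded, or computable.
- Smoothness is fixed by choosing one of two deletion rules.
- Stable finiteness is then removed, when needed, by adding a sort.

Apart from elementary facts, the only result we use without proof is the compactness theorem.

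Several ingredients come from earlier work. Models of even size were used in [9]. Sparse sets of sizes, and non-computable relations between the size of a model and its number of fixed points, appear in [12,13]. Our two axioms for destroying convexity and stable infiniteness adapt those used for a different purpose by Przybocki, Toledo and Zohar [5, Section 4.2]. Further sources are named where they are used. What we add is the uniform construction and its analysis (Theorems 4 and 5), and shorter arguments for empty signatures.

**Outline:** Section 2 fixes the definitions. Section 3 gives the implications between the properties. Section 4 states the classification and builds the examples. Section 5 concludes. The proofs are in the appendix.

## 2 Preliminary Notions

### 2.1 Many-sorted Logic

We work in many-sorted first-order logic with equality, for which compactness holds [3]. Signatures are countable and have finitely many sorts, and domains are non-empty. A signature is *empty* if equality is its only symbol. We write $\Sigma_n$ for the empty signature with $n$ sorts. The signatures $\Sigma_s$ and $\Sigma_s^2$ extend $\Sigma_1$ and $\Sigma_2$ by a unary function $s$ from the first sort to itself.

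A theory $\mathcal T$ is given by a set of sentences. A *$\mathcal T$-model of $\phi$* is a model of $\mathcal T$ together with an assignment satisfying $\phi$. The letter $\phi$ always denotes a quantifier-free formula, and we allow the constants $\top$ and $\bot$. We call $\mathcal T$ *decidable* if $\mathcal T$-satisfiability of quantifier-free formulas is decidable.

The *size* $|\mathcal A|$ of a structure is the tuple of the cardinalities of its domains. Tuples are compared coordinatewise, and a single number stands for a constant tuple. A structure is *finite* if all its domains are finite, and *fully infinite* if none is. For a finite set $V$ of variables, $|V^{\mathcal A}|$ is the tuple counting the values that $V$ takes in each sort. An *arrangement* on $V$ is the conjunction of equalities and disequalities describing a partition of the variables of each sort in $V$.

Over a finite signature, each finite structure is described up to isomorphism by a sentence. Hence *deleting any isomorphism-closed family of finite models from a theory gives a theory*: we add the negations of their descriptions as axioms.

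### 2.2 Theory Combination Properties

A theory $\mathcal T$:

- is *stably infinite* (**SI**) if every $\mathcal T$-satisfiable $\phi$ has a fully infinite $\mathcal T$-model;
- is *smooth* (**SM**) if, whenever $\phi$ has a $\mathcal T$-model $\mathcal A$, it has one of every size $\kappa\ge|\mathcal A|$;
- has the *finite model property* (**FM**) if every $\mathcal T$-satisfiable $\phi$ has a finite $\mathcal T$-model;
- is *stably finite* (**SF**) if, whenever $\phi$ has a $\mathcal T$-model $\mathcal A$, it has a finite one of size at most $|\mathcal A|$;
- is *convex* (**CV**) if, whenever a conjunction of literals entails $x_1=y_1\vee\dots\vee x_n=y_n$ in $\mathcal T$, for variables $x_i,y_i$ and $n\geq 1$, it entails one of the disjuncts.

A *witness* is a computable map $\mathit{wit}$ on quantifier-free formulas such that:

(i) $\phi$ is $\mathcal T$-equivalent to $\exists\vec w.\,\mathit{wit}(\phi)$, where $\vec w$ lists the variables of $\mathit{wit}(\phi)$ that are not in $\phi$;

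(ii) if $\mathit{wit}(\phi)$ is $\mathcal T$-satisfiable, it has a $\mathcal T$-model in which every element is the value of one of its variables.

A witness is *strong* if it also satisfies:

(ii′) condition (ii) holds with $\mathit{wit}(\phi)\wedge\delta$ in place of $\mathit{wit}(\phi)$, for every arrangement $\delta$ on any finite set of variables.

A theory is *finitely witnessable* (**FW**) if it has a witness, and *strongly finitely witnessable* (**SW**) if it has a strong one.

A *profile* assigns a truth value to each of the seven properties. It is a *unicorn profile* if SI and SW are true and SM is false.

Convexity can be restated as follows: if a conjunction of literals is satisfiable with each $x_i\ne y_i$ separately, then it is satisfiable with all of them together. So convexity depends only on which quantifier-free formulas are satisfiable. We also use the classical fact that, without predicates other than equality, a theory closed under finite direct products is convex. Indeed, the product of the $n$ separate models satisfies the conjunction and all $n$ disequalities.

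## 3 Relationships between the properties

### 3.1 General Signatures

Two lemmas translate witnesses into statements about sizes. The first says that a witness amounts to a computable bound. Its proof uses the padding by trivial equalities found in [13] and [11, Theorem 4].

**Lemma 1.** *A theory $\mathcal T$ is FW if and only if there is a computable function $b$ from formulas to $\mathbb N$ such that every $\mathcal T$-satisfiable $\phi$ has a $\mathcal T$-model of size at most $b(\phi)$.*

The second says that a strong witness gives exact sizes. The argument, and the consequence in part 2, go back to Casal and Rasga [1]; see also [5, Lemma 2].

**Lemma 2.** *Let $\mathit{wit}$ be a strong witness for $\mathcal T$.*

1. *Let $\mathcal A$ be a $\mathcal T$-model of $\mathit{wit}(\phi)$ and let $V$ be the set of variables of $\mathit{wit}(\phi)$. Then $\phi$ has a $\mathcal T$-model of size $n$ for every tuple $n$ of integers with $|V^{\mathcal A}|\le n\le|\mathcal A|$.*
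2. *If $\mathcal T$ is one-sorted and decidable, the least size of a $\mathcal T$-model of a $\mathcal T$-satisfiable $\phi$ can be computed from $\phi$.*

**Theorem 1.** *Every theory satisfies*

$$\mathrm{SM}\Rightarrow\mathrm{SI},\qquad \mathrm{SW}\Rightarrow\mathrm{FW}\Rightarrow\mathrm{FM},\qquad \mathrm{SW}\Rightarrow\mathrm{SF}\Rightarrow\mathrm{FM}.\tag{G}$$

*Every one-sorted theory also satisfies*

$$\mathrm{FM}\Rightarrow\mathrm{SF}.\tag{O}$$

### 3.2 Empty Signatures

Over an empty signature a structure is determined by its size, which forces further implications.

**Theorem 2.** *Every theory over an empty signature with finitely many sorts satisfies*

$$\mathrm{SI}\Rightarrow\mathrm{CV},\qquad \mathrm{SM}\wedge\mathrm{FM}\Rightarrow\mathrm{FW},\qquad \mathrm{SM}\wedge\mathrm{SF}\Rightarrow\mathrm{SW}.\tag{E}$$

*Every $\Sigma_1$-theory also satisfies*

$$\neg\mathrm{SI}\Rightarrow\mathrm{FW},\qquad \neg\mathrm{SI}\wedge\mathrm{CV}\Rightarrow\mathrm{SW},\tag{E1}$$

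*and every $\Sigma_2$-theory also satisfies*

$$\neg\mathrm{SI}\wedge\mathrm{CV}\wedge\mathrm{FM}\Rightarrow\mathrm{SF}.\tag{E2}$$

All these implications are from [12,13]. The proofs of the last two implications of (E) in [13] go through a form of Dickson's lemma. We need only a single finite model for one and compactness for the other.

## 4 A uniform family of examples

### 4.1 The Table

The main theorem says that, unicorns aside, there are no other restrictions.

**Theorem 3 (the classification of [13]).** *Let $P$ be a profile that is not a unicorn profile. For each signature in Table 1, there is a theory over that signature with profile $P$ if and only if $P$ satisfies the listed conditions.*

| Signature | Conditions | Number of profiles |
|---|---|---|
| $\Sigma_s^2$ | (G) | 34 |
| $\Sigma_s$ | (G), (O) | 22 |
| $\Sigma_3$ | (G), (E) | 20 |
| $\Sigma_2$ | (G), (E), (E2) | 18 |
| $\Sigma_1$ | (G), (O), (E), (E1) | 8 |

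*Table 1. The classification.*

By Theorems 1 and 2, the first three rows also describe all signatures, all one-sorted signatures, and all empty signatures, respectively. So Theorem 3 decides every cell of [13, Table 2] outside the two unicorn lines, and it shows when a third sort is necessary.

A profile satisfying (G) consists of three independent choices. The first is convexity. The second is a *growth type*: I (smooth), II (stably infinite but not smooth), or III (not stably infinite). The third is one of six *finiteness classes*:

| Class | SW | FW | SF | FM |
|---|---|---|---|---|
| $A$ | yes | yes | yes | yes |
| $B$ | no | yes | yes | yes |
| $B'$ | no | yes | no | yes |
| $C$ | no | no | yes | yes |
| $C'$ | no | no | no | yes |
| $D$ | no | no | no | no |

These give the $2\cdot3\cdot6=36$ lines of [13]. The unicorn profiles are those of type II and class $A$.

The examples are displayed in Tables 2 and 3, in notation defined in the rest of this section.

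| | Class $A$ | Class $X\in\{B,C,D\}$ | Lines of [13] for $A,B,B',C,C',D$ |
|---|---|---|---|
| I, convex | $\mathcal U_1$ | $\mathcal U_1\langle H_X\rangle$ | 1, 3, 4, 7, 8, 9 |
| I, not convex | $\mathcal U_2$ | $\mathcal U_2\langle H_X\rangle$ | 2, 5, 6, 10, 11, 12 |
| II, convex | unicorn | $\mathcal U_1[H_X]$ | 13, 15, 16, 19, 20, 21 |
| II, not convex | unicorn | $\mathcal U_2[H_X]$ | 14, 17, 18, 22, 23, 24 |
| III, convex | $\mathcal U_{1,\le1}$ | $\mathcal U_3[H_X]$ | 25, 27, 28, 31, 32, 33 |
| III, not convex | $\mathcal U_{1,\le2}$ | $\mathcal U_4[H_X]$ | 26, 29, 30, 34, 35, 36 |

*Table 2. Examples over $\Sigma_s$. For classes $B'$ and $C'$, over $\Sigma_s^2$, apply $\mathcal T\mapsto\mathcal T^{\infty*}$ to the entries of classes $B$ and $C$.*

| | $A$ | $B$ | $B'$ | $C$ | $C'$ | $D$ |
|---|---|---|---|---|---|---|
| I, convex | $\mathcal U_0$ | – | $\mathcal U_0^{\infty*}$ | – | – | $\mathcal T_\infty$ |
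| II, convex | unicorn | $\mathcal S_B$ | $\mathcal S_B^{\infty*}$ | $\mathcal S_C$ | $\mathcal S_C^{\infty*}$ | $\mathcal S_D$ |
| III, convex | $\mathcal U_{0,\le1}$ | $\mathcal S_B^{1}$ | $(\mathcal S_B^{1})^{\infty*}$ | $\mathcal S_C^{1}$ | $(\mathcal S_C^{1})^{\infty*}$ | $\mathcal S_D^{1}$ |
| III, not convex | $\mathcal U_{0,\le2}$ | $\mathcal T_{1,3}$ | $\mathcal S_B^{2*}$ | $\mathcal S_C^{2}$ | $\mathcal S_C^{2*}$ | $\mathcal S_D^{2}$ |

*Table 3. Examples over empty signatures, where $\mathcal S_X=\mathcal U_0[H_X]$. Each superscript adds one sort. The dashes and the two omitted rows are excluded by (E).*

### 4.2 Base Theories: The Simple Cases

Let $\mathcal U_0$ be the $\Sigma_1$-theory with no axioms. To treat it together with the $\Sigma_s$-theories, we read $s$ as the identity in $\Sigma_1$-structures. Define two $\Sigma_s$-theories by

$$\mathcal U_1:\ \forall x.\ s^2(x)=x,\qquad\qquad \mathcal U_2:\ \forall x.\ \big(s^2(x)=x\vee s^3(x)=x\big).$$

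Obtain $\mathcal U_3$ from $\mathcal U_1$, and $\mathcal U_4$ from $\mathcal U_2$, by adding the axiom

$$\forall x,y.\ \big(s(x)=x\rightarrow x=y\big).$$

Every model of these theories is a disjoint union of cycles of length at most 3. In $\mathcal U_3$ and $\mathcal U_4$, only the one-element model has a fixed point. We call that model *exceptional* for these two theories.

**Lemma 3.** *Let $0\le i\le4$.*

1. *A $\mathcal U_i$-satisfiable formula with at most $v\ge1$ variables has a $\mathcal U_i$-model of size at most $3v$. In particular, $\mathcal U_i$ is decidable.*
2. *Every finite model $\mathcal A$ of $\mathcal U_i$ that is not exceptional extends to an infinite model, and to a model of any even size $n\ge|\mathcal A|+2$.*
3. *$\mathcal U_i$ is stably infinite exactly when $i\le2$, and convex exactly when $i\in\{0,1,3\}$.*

Let $\mathcal U_{i,\le r}$ be $\mathcal U_i$ restricted to models with at most $r$ elements. Following [12], let $\mathcal T_\infty$ and $\mathcal T_{1,3}$ be the $\Sigma_1$-theories of infinite sets and of sets with one or three elements.

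**Lemma 4.** *The theories $\mathcal U_0$, $\mathcal U_1$, $\mathcal U_2$, $\mathcal T_\infty$, $\mathcal T_{1,3}$, and $\mathcal U_{i,\le r}$ for $i\in\{0,1\}$ and $r\in\{1,2\}$, have the profiles shown in Tables 2 and 3.*

### 4.3 New Theories: Deleting Finite Models

For a set $H$ of positive even numbers, let $h(n)$ be the least element of $H$ that is at least $n$, and let $h(n)=\infty$ if there is none. We use three sets, one for each of the classes $B$, $C$ and $D$.

- $H_B$ consists of the positive multiples of 4 and the numbers $4k+2$ with $k$ in some fixed undecidable set. Then $h(n)\le n+4$, but $H_B$ is undecidable.
- $H_C=\{a_0,a_1,\dots\}$ is defined from a list $f_0,f_1,\dots$ of all total computable functions. Put $a_0=2$, and let $a_{j+1}$ be an even number greater than both $a_j$ and $f_j(a_j)$. Then $h$ is finite, but $h(2a_j)\ge a_{j+1}>f_j(a_j)$, so $k\mapsto h(2k)$ has no computable upper bound.
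- $H_D=\emptyset$.

The construction of $H_C$ is the usual diagonal construction of a hyperimmune set [8]. It takes the place of the Busy Beaver function.

**Definition 1.** Each of the following theories keeps all infinite models of $\mathcal U_i$, and only the finite models specified.

- For $0\le i\le4$, the theory $\mathcal U_i[H]$ keeps a finite $\mathcal A$ when $|\mathcal A|\in H\cup\{1\}$.
- For $i\in\{1,2\}$, the theory $\mathcal U_i\langle H\rangle$ keeps a finite $\mathcal A$ when $|\mathcal A|\ge h(m)$, where $m$ is the number of elements of $\mathcal A$ moved by $s$.

Both rules keep every model whose size is in $H$, and both force certain formulas to have no model smaller than $h(2k)$. This is why one proof covers them all.

**Theorem 4.** *Let $X\in\{B,C,D\}$, and let $\mathcal T$ be one of the theories $\mathcal U_i[H_X]$ or $\mathcal U_i\langle H_X\rangle$ of Definition 1. Then:*

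1. *$\mathcal T$ is stably infinite if and only if $\mathcal U_i$ is, and convex if and only if $\mathcal U_i$ is;*
2. *$\mathcal T$ has finiteness class $X$;*
3. *$\mathcal U_i\langle H_X\rangle$ is smooth, and $\mathcal U_i[H_X]$ is not.*

### 4.4 Theory Operators

It remains to add sorts.

**Definition 2.** Let $\mathcal T$ be a theory over a finite signature, and let $\tau$ be a new sort with no symbol other than equality. For $r\in\{1,2,\infty\}$, the models of $\mathcal T^r$ are the pairs $(\mathcal A,Z)$, where $\mathcal A$ is a model of $\mathcal T$ and the domain $Z$ of $\tau$ has at most $r$ elements. There is no bound on $Z$ when $r=\infty$. For $r\in\{2,\infty\}$, the theory $\mathcal T^{r*}$ is obtained from $\mathcal T^r$ by deleting the finite models with $|Z|=1$.

The operator $\mathcal T\mapsto\mathcal T^\infty$ is the one for adding a sort in [12]. The starred operators turn the idea behind the theory $\mathcal T_{2,3}$ of [1] into a general construction.

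**Theorem 5.** *Let $\mathcal T$ be a consistent theory over a finite signature, and let $\mathcal T'$ be $\mathcal T^r$ or $\mathcal T^{r*}$.*

1. *$\mathcal T'$ is FM if and only if $\mathcal T$ is. The same holds for FW.*
2. *$\mathcal T'$ is SI if and only if $\mathcal T$ is and $r=\infty$. The same holds for SM.*
3. *$\mathcal T'$ is CV if and only if $\mathcal T$ is and $r\ne2$.*
4. *$\mathcal T^r$ is SF if and only if $\mathcal T$ is. The same holds for SW.*
5. *If $\mathcal T$ has a model that is not finite, then $\mathcal T^{r*}$ is not SF.*

Thus $\mathcal T^\infty$ has the same profile as $\mathcal T$. When $\mathcal T$ has a model that is not finite, the star turns classes $A$ and $B$ into $B'$, and class $C$ into $C'$.

## 5 Conclusion

The examples in the classification of [13] need not be found one at a time. Outside a few elementary cases, they arise from a choice of base theory, of deletion rule, of the set $H$, and of added sorts.

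We have not treated properties relative to proper subsets of the sorts, or the computability of the minimal model function studied in [11,5]. Since deletion preserves decidability in our examples, the latter extension would probably need further base theories.

## Appendix

### A Proofs of Lemmas 1 and 2 and Theorem 1

By (i), every $\mathcal T$-model of $\mathit{wit}(\phi)$ satisfies $\phi$. Conversely, every $\mathcal T$-model of $\phi$ satisfies $\mathit{wit}(\phi)$ once $\vec w$ is suitably reassigned. By (ii), a satisfiable $\mathit{wit}(\phi)$ contains a variable of each sort.

*Proof of Lemma 1.* Given a witness, let $b(\phi)$ be the number of variables of $\mathit{wit}(\phi)$. Given $b$, let $\mathit{wit}(\phi)$ be the conjunction of $\phi$ with the equalities $w=w$, for $b(\phi)$ fresh variables $w$ of each sort. In a model of $\phi$ of size at most $b(\phi)$, these variables can be made to enumerate the domains. ∎

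*Proof of Lemma 2.* (1) Add fresh variables to $V$, and give them values in $\mathcal A$ so that the enlarged set $W$ satisfies $|W^{\mathcal A}|=n$. Let $\delta$ be the arrangement on $W$ that holds in $\mathcal A$. The model of $\mathit{wit}(\phi)\wedge\delta$ given by (ii′) has size $n$.

(2) Compute the least number $e$ of classes of an arrangement $\delta$ on the variables of $\mathit{wit}(\phi)$ for which $\mathit{wit}(\phi)\wedge\delta$ is $\mathcal T$-satisfiable. Every $\mathcal T$-model of $\phi$ realizes such an arrangement, so it has at least $e$ elements. By (1), some $\mathcal T$-model of $\phi$ has exactly $e$. ∎

*Proof of Theorem 1.* Lemma 1 gives FW ⇒ FM. Lemma 2(1) with $n=|V^{\mathcal A}|$ gives SW ⇒ SF. The other implications in (G) are immediate from the definitions.

We prove (O) for any theory whose model sizes are linearly ordered. Let $\mathcal A$ be a model of $\phi$, and let $\mathcal B$ be a finite one. The smaller of the two is finite and no larger than $\mathcal A$. ∎

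### B Proof of Theorem 2

An inconsistent theory has all seven properties, so assume that $\mathcal T$ is consistent. Over an empty signature, the truth of $\phi$ depends only on the arrangement of its variables. Therefore:

(†) A satisfiable formula with $v$ variables can be satisfied in every structure of size at least $v$.

**SI ⇒ CV.** The theory $\mathcal T$ has a fully infinite model. By (†), it has the same satisfiable quantifier-free formulas as the theory with no axioms. That theory is closed under products, hence convex.

**SM ∧ FM ⇒ FW.** Choose an integer $m$ bounding the size of some finite model. By smoothness, there is a model of constant size $n$ for each $n\ge m$. By (†), Lemma 1 applies with $b(\phi)$ equal to $m$ plus the number of variables of $\phi$.

**SM ∧ SF ⇒ SW.** For each size $a$ of a finite model, let $\eta_a$ be the arrangement stating that $a_\sigma$ variables of each sort $\sigma$ are pairwise distinct. By stable finiteness, every model satisfies the existential closure of some $\eta_a$. By compactness, there is a finite disjunction $\eta$ of such formulas whose existential closure holds in every model. Conversely, any structure in which $\eta$ can be satisfied is at least as large as some model, so it is a model by smoothness.

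Put $\mathit{wit}(\phi)=\phi\wedge\eta$, with the variables of $\eta$ renamed to be fresh. Then (i) holds. Given a model of $\mathit{wit}(\phi)\wedge\delta$, restrict each domain to the values of the variables of this formula. The formula still holds. In particular $\eta$ holds, so the restriction is a model of $\mathcal T$. This proves (ii′), which includes (ii) as the case of the empty arrangement.

**(E1) and (E2).** Suppose that $\mathcal T$ is not stably infinite. By (†), it has no fully infinite model. By compactness, there is an $m$ such that every model has some domain with at most $m$ elements. Take $m+1$ variables of each sort. The disjunction of all equalities between two different ones of the same sort is $\mathcal T$-valid. If $\mathcal T$ is convex, one of these equalities is valid, so some fixed sort is a singleton in all models.

Over $\Sigma_1$, the constant bound $m$ gives FW by Lemma 1. In the convex case all models are singletons, so $\phi\mapsto\phi\wedge x=x$ is a strong witness. Over $\Sigma_2$, in the convex case, the sizes of models are linearly ordered. So FM ⇒ SF by the proof of (O). ∎

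### C Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* (1) The axioms are universal, so we may restrict a model to the cycles through the values of the variables. Satisfiability is then decided by a finite search.

(2) For $i\le2$, add fixed points. For $i\in\{3,4\}$, the model $\mathcal A$ has no fixed point. Add 2-cycles, together with one 3-cycle if the target size is finite and $|\mathcal A|$ is odd. The latter can happen only for $i=4$, and then $n-|\mathcal A|\ge3$.

(3) Parts (1) and (2) give stable infiniteness for $i\le2$. For $i\ge3$, the formula $s(x)=x$ holds only in the exceptional model.

The theories $\mathcal U_0$, $\mathcal U_1$ and $\mathcal U_3$ have Horn axioms, so they are closed under products and are convex. In $\mathcal U_2$ and $\mathcal U_4$, the formula $y=s^2(x)\wedge z=s^3(x)$ entails $x=y\vee x=z$. A 3-cycle refutes the first disjunct and a 2-cycle refutes the second. ∎

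*Proof of Lemma 4.* We first give one strong witness for $\mathcal U_0$, $\mathcal U_1$, $\mathcal U_2$ and the theories $\mathcal U_{i,\le r}$. Let $Y$ consist of the variables of $\phi$ and one more variable. With fresh variables $x'$ and $x''$, put

$$\mathit{wit}(\phi)=\phi\wedge\bigwedge_{x\in Y}\big(x'=s(x)\wedge x''=s(x')\big).$$

Condition (i) is clear. In a model of $\mathit{wit}(\phi)\wedge\delta$, the values of the variables of $\mathit{wit}(\phi)$ form a union of cycles. Keep these cycles, turn the remaining values of variables of $\delta$ into fixed points, and discard everything else. The result is a model of the same theory and of $\mathit{wit}(\phi)\wedge\delta$, as (ii′) requires. So all these theories have class $A$.

The theories $\mathcal U_0$, $\mathcal U_1$ and $\mathcal U_2$ are smooth, since we may add fixed points. Their convexity is settled by Lemma 3.

The theories $\mathcal U_{i,\le r}$ and $\mathcal T_{1,3}$ have no infinite model, so they have type III. In $\mathcal U_{i,\le1}$ every equality is valid, so it is convex. In $\mathcal U_{i,\le2}$ and $\mathcal T_{1,3}$, two of any four variables must be equal, but no particular two must be. These theories are therefore not convex.

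The theory $\mathcal T_\infty$ is smooth by (†), convex by (E), and has no finite model.

Finally, $\mathcal T_{1,3}$ is FW by Lemma 1, hence SF by Theorem 1. Suppose it had a strong witness. Then $\mathit{wit}(x=x)$ would hold in the one-element model, and so also in the three-element model with all variables equal. Lemma 2(1) would give a model of size 2, which does not exist. So $\mathcal T_{1,3}$ has class $B$. ∎

### D Proof of Theorem 4

Write $\mathcal U=\mathcal U_i$ and $H=H_X$. The theory $\mathcal T$ keeps every model of $\mathcal U$ that is infinite, is exceptional, or has its size in $H$.

**Upper bound.** Let $\phi$ be $\mathcal U$-satisfiable, with at most $v\ge1$ variables. By Lemma 3(1), it has a $\mathcal U$-model of size at most $3v$. If that model is exceptional, it is kept. Otherwise, by Lemma 3(2), it extends to an infinite model, and also to a model of size $h(3v+2)$ when this number is finite. These extensions are kept and satisfy $\phi$.

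So $\mathcal T$ and $\mathcal U$ have the same satisfiable quantifier-free formulas. They also have the same infinite models. This proves part 1 and shows that $\mathcal T$ is decidable. Moreover:

(a) If $H$ is infinite, every $\mathcal T$-satisfiable $\phi$ with at most $v\geq1$ variables has a $\mathcal T$-model of size at most $h(3v+2)$.

**Lower bound.** For $k\ge1$, let $\phi_k$ state that $x_1,\dots,x_{2k}$ are distinct. In the case of $\mathcal U\langle H\rangle$, let it also state that $s(x_j)\ne x_j$ for each $j$. By Definition 1, every finite $\mathcal T$-model of $\phi_k$ has size at least $h(2k)$.

A union of 2-cycles (for $\mathcal U_0$, a bare set) is a $\mathcal T$-model of $\phi_k$ if it is infinite or has size $h(2k)$. Therefore:

(b) The formula $\phi_k$ is $\mathcal T$-satisfiable. The least size of a $\mathcal T$-model of $\phi_k$ is $h(2k)$ if this is finite, and otherwise $\phi_k$ has no finite $\mathcal T$-model.

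**Part 2.** For $X=D$, statement (b) shows that FM fails. For $X\in\{B,C\}$, statement (a) gives FM, and (O) then gives SF.

For $X=C$, a bound $b$ as in Lemma 1 would give $h(2k)\le b(\phi_k)$ for all $k\geq1$. This contradicts the choice of $H_C$, so FW fails.

For $X=B$, statement (a) gives the computable bound $3v+6$, so FW holds. If SW held, then $k\mapsto h(2k)$ would be computable, by (b) and Lemma 2(2). But $2k\in H$ exactly when $h(2k)=2k$, and $H_B$ is undecidable. So SW fails.

**Part 3.** Adding fixed points to a model of $\mathcal U\langle H\rangle$ does not change the number of moved elements, so it gives another model. Hence this theory is smooth. The theory $\mathcal U[H]$ has a model of size 1 and none of size 3, so it is not smooth. ∎

### E Proof of Theorem 5

Call a formula *old* if it has no variable of sort $\tau$. Every $\phi$ is equivalent to $\bigvee_\varepsilon(\varepsilon\wedge\phi_\varepsilon)$. Here $\varepsilon$ ranges over the arrangements on the $\tau$-variables of $\phi$, and $\phi_\varepsilon$ is the old formula obtained by replacing each $\tau$-equality by its truth value under $\varepsilon$. Directly from Definition 2:

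(‡) If $\varepsilon$ has $e\le r$ classes, then every model $\mathcal A$ of $\mathcal T$ expands to a $\mathcal T'$-model $(\mathcal A,Z)$ of $\varepsilon$ with $|Z|=\min(r,e+2)$.

In particular, $\mathcal T$ and $\mathcal T'$ have the same satisfiable old formulas.

**Part 1.** If $\mathcal T'$ is FM, or has a computable bound as in Lemma 1, then so does $\mathcal T$: consider old formulas and forget $Z$. Conversely, a $\mathcal T'$-model of $\phi$ satisfies some $\varepsilon\wedge\phi_\varepsilon$, and by (‡) any finite $\mathcal T$-model of $\phi_\varepsilon$ expands to a finite $\mathcal T'$-model of $\phi$. So FM passes to $\mathcal T'$. Likewise, a bound $b$ for $\mathcal T$ gives the bound $\max_\varepsilon b(\phi_\varepsilon)+v+2$ for $\mathcal T'$, where $v$ is the number of variables of $\phi$.

**Part 2.** If $r$ is finite, $\mathcal T'$ is consistent and has no fully infinite model, so it is neither SI nor SM. Let $r=\infty$. Both properties pass from $\mathcal T'$ to $\mathcal T$, by considering old formulas and expanding models with $|Z|=2$.

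For the converse, take a $\mathcal T'$-model $(\mathcal A,Z)$ of $\varepsilon\wedge\phi_\varepsilon$. Replace $\mathcal A$ by a $\mathcal T$-model of $\phi_\varepsilon$ of the required size, and enlarge $Z$ as required. The result has not been deleted. In the case of SI it is fully infinite. In the case of SM, if it were finite with a singleton $\tau$-domain, then $(\mathcal A,Z)$ would be too.

**Part 3.** If $r=2$, two of any three $\tau$-variables must be equal, but no particular two must be. So convexity fails. In all cases, convexity passes from $\mathcal T'$ to $\mathcal T$ through old formulas.

Now let $\mathcal T$ be convex and $r\ne2$. Write a conjunction of literals as $\alpha\wedge\beta$, with $\alpha$ old and $\beta$ of sort $\tau$. Suppose it is $\mathcal T'$-satisfiable with each of several disequalities separately. By convexity, $\alpha$ is $\mathcal T$-satisfiable with all the old disequalities. Also $\beta$ is satisfiable with all the $\tau$-disequalities in a set with at most $r$ elements: for $r=1$ there can be no such disequalities, and for $r=\infty$ we take a product. By (‡), the whole conjunction is $\mathcal T'$-satisfiable.

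**Part 4.** If $\mathcal T$ is SF and $(\mathcal A,Z)$ satisfies $\varepsilon\wedge\phi_\varepsilon$, shrink $\mathcal A$ using stable finiteness for $\phi_\varepsilon$. Shrink $Z$ to a finite non-empty subset containing the values of the variables of $\varepsilon$. For the converse, take $Z$ to be a singleton.

Let $\mathit{wit}$ be a strong witness for $\mathcal T$. With a fresh $\tau$-variable $u$, put

$$\mathit{wit}'(\phi)=(u=u)\wedge\bigvee_\varepsilon\big(\varepsilon\wedge\mathit{wit}(\phi_\varepsilon)\big).$$

Condition (i) holds because existential quantifiers distribute over disjunction. Suppose that $(\mathcal A,Z)$ satisfies $\mathit{wit}'(\phi)\wedge\delta$, through the disjunct $\varepsilon$. Let $\delta_0$ be the arrangement that $\mathcal A$ induces on all the variables of this formula that have old sorts. Replace $\mathcal A$ by the model that (ii′) gives for $\mathit{wit}(\phi_\varepsilon)\wedge\delta_0$, and cut $Z$ down to the values of the $\tau$-variables of the formula. This proves (ii′) for $\mathit{wit}'$.

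Conversely, let $\mathit{wit}'$ be a strong witness for $\mathcal T^r$. For old $\phi$, obtain $\mathit{wit}(\phi)$ from $\mathit{wit}'(\phi)$ by replacing every $\tau$-equality by $\top$. The two formulas agree whenever all $\tau$-variables are equal. Taking $Z$ to be a singleton gives (i). For (ii′), extend the given arrangement by declaring all $\tau$-variables of $\mathit{wit}'(\phi)$ equal, apply (ii′) for $\mathit{wit}'$, and forget $Z$.

**Part 5.** If $\mathcal A$ is not finite and $|Z|=1$, then $(\mathcal A,Z)$ is a model of $\mathcal T^{r*}$. Every finite model of $\mathcal T^r$ of size at most $|(\mathcal A,Z)|$ has been deleted. ∎

### F Proof of Theorem 3

The conditions are necessary by Theorems 1 and 2. For sufficiency, the entries of Tables 2 and 3 have the profiles shown there, by Lemmas 3 and 4 and Theorems 4 and 5. Every theory to which a star is applied has a model that is not finite, as Theorem 5(5) requires. It remains to check that the tables cover all permitted profiles other than unicorns.

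- **$\Sigma_s$.** Condition (O) removes classes $B'$ and $C'$. The 22 remaining profiles are the entries of Table 2.
- **$\Sigma_s^2$.** Applying $\mathcal T\mapsto\mathcal T^\infty$ gives those 22 profiles again. Applying $\mathcal T\mapsto\mathcal T^{\infty*}$ to the twelve entries of classes $B$ and $C$ gives the twelve profiles of classes $B'$ and $C'$.
- **$\Sigma_3$.** Condition (E) removes the non-convex profiles of types I and II, and classes $B$, $C$ and $C'$ in type I. The 20 remaining profiles are the entries of Table 3. Each entry has at most three sorts, and $\mathcal T\mapsto\mathcal T^\infty$ supplies any missing sort.
- **$\Sigma_2$.** Condition (E2) further removes the convex profiles of type III and class $B'$ or $C'$. These are exactly the two three-sorted entries of Table 3. Missing sorts are supplied as before.
- **$\Sigma_1$.** Conditions (O) and (E1) leave classes $A$ and $D$ in type I, and classes $B$, $C$ and $D$ in type II. In type III they leave both profiles of class $A$ and the non-convex profile of class $B$. These are exactly the eight one-sorted entries of Table 3. ∎
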